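# A Short Proof of the Almost Sure Optimality of a Combined Classification Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mojirsheibani's combined classifier takes a vote among the training points at which a list of individual classifiers makes nearly the same predictions as at the new observation. His theorem states that, under regularity conditions, this rule is almost surely as good in the limit as every classifier on the list. We give a short, self-contained proof, which quotes no probabilistic result beyond Markov's inequality and the Borel–Cantelli lemma. The proof allows any number of disagreements and needs fewer assumptions than the original.

## 1. Introduction

Let $Z=(\mathbf X,Y)$ be a random pair with feature vector $\mathbf X\in\Re^d$ and class $Y\in\mathcal Y=\{0,\dots,K-1\}$. Write $\nu$ for the law of $Z$ and $\mu$ for the law of $\mathbf X$, and put $h_k(\mathbf x)=\mathbf P\{Y=k\mid \mathbf X=\mathbf x\}$. The training sample $\mathbf T_n=(Z_1,\dots,Z_n)$ consists of independent copies $Z_i=(\mathbf X_i,Y_i)$ of $Z$, independent of $Z$ itself. A classifier $g_n$ built from $\mathbf T_n$ has error rate

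$$\mathrm{err}_n(g_n)=\mathbf P\{g_n(\mathbf X)\ne Y\mid\mathbf T_n\}=1-\int h_{g_n(\mathbf x)}(\mathbf x)\,\mu(d\mathbf x).\tag{1}$$

This is never less than the Bayes error $\mathrm{err}(g_{\rm B})=1-\int\max_k h_k\,d\mu$.

Mojirsheibani [8], extending [9] (see also [10]), introduced a rule $\psi_n^{\rm new}$ for combining several classifiers. The main theorem of [8] says that $\psi_n^{\rm new}$ is asymptotically at least as good as each of them, with probability one. The difficulty is that one sample is used both to train the classifiers and to combine them. Later procedures, such as those of Balakrishnan and Mojirsheibani [2] and Biau et al. [4], avoid this by splitting the sample.

The proof in [8], the only one known to us, bounds the excess error by the $L_1$ error of estimates of the $h_k$. It splits that error into four terms, and treats them with the Stone–Weierstrass theorem, a mean value theorem on connected cells, and the partition inequality of Lugosi and Nobel [7]. Here the $h_k$ are never estimated. We show instead that if a clearly inferior class wins a vote, then a certain nonnegative product is exponentially large. The mean of that product is bounded using only the identity $(1+a)+(1-a)=2$.

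The ingredients have a history. Exchanging points with a second sample is due to Vapnik and Chervonenkis [12], and Catoni [5] integrates out the second sample inside an exponential moment. Products like ours appear as a gambler's wealth in Jang et al. [6] and, on a double sample, in Wang and Mao [13, Appendix E]. The argument closest to our Lemma is in Portier [11, proof of (4)], where sets containing no sample point are handled by a weight whose average over exchanges is one. Bettinger, Portier and Saumard [3] control single data-dependent regions rather than whole partitions, as we do.

An estimate like our Step 1 could also be deduced from upper and lower relative deviation inequalities [1, 11]. Their proofs need a sub-Gaussian bound, together with a binomial estimate or a convexity lemma. The weight (6) below makes all of these unnecessary.

## 2. The Combined Classifier

Let $g_{n,1},\dots,g_{n,M}$ be the individual classifiers, each a measurable function of the sample and of $\mathbf x$, and put

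$$\widehat{\mathbf W}(\mathbf x)=(g_{n,1}(\mathbf x),\dots,g_{n,M}(\mathbf x))\in\mathcal Y^M .$$

The rule tolerates up to $L$ disagreements among $M'$ designated classifiers, which we number first. The integers $L<M'<M$ may all depend on $n$. For $\mathbf u,\mathbf v\in\mathcal Y^M$, write $\mathbf v\sim\mathbf u$ if the two vectors differ in at most $L$ of the first $M'$ coordinates and in none of the others. Rule (3) of [8] is

$$\psi_n^{\rm new}(\mathbf x)=\operatorname*{argmax}_{k\in\mathcal Y}\ \sum_{i=1}^n\mathbf I\{Y_i=k\}\,\mathbf I\{\widehat{\mathbf W}(\mathbf X_i)\sim\widehat{\mathbf W}(\mathbf x)\},\tag{2}$$

with ties going to the smallest $k$.

## 3. Large-Sample Performance of $\psi_n^{\rm new}$

Throughout, $\mu$ has compact support $\mathbf B^d$, and $\mathcal Z=\mathbf B^d\times\mathcal Y$. One preliminary result is needed.

**Lemma.** *For each $\mathbf t\in\mathcal Z^n$ let $w_{\mathbf t}:\mathcal Z\to[\frac12,\frac32]$ be a function, with $w_{\mathbf t}(z)$ measurable in $(\mathbf t,z)$. Suppose that for any $z_1,\dots,z_n\in\mathcal Z$ the vector $(w_{\mathbf t}(z_1),\dots,w_{\mathbf t}(z_n))$ takes at most $D$ values as $\mathbf t$ varies. Put $w=w_{\mathbf T_n}$. Then the nonnegative random variable*

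$$Q=\prod_{i=1}^n\Big(1+w(Z_i)-\int w\,d\nu\Big)$$

*satisfies $\mathbf EQ\le D^2$.*

**Proof.** Let $(Z_1',\dots,Z_n')$ be an independent copy of $\mathbf T_n$, and put

$$F=\prod_{i=1}^n\big(1+w(Z_i)-w(Z_i')\big).$$

Given $\mathbf T_n$ the factors are independent, so $Q=\mathbf E(F\mid\mathbf T_n)$. For $\sigma\in\{-1,1\}^n$, exchange $Z_i$ with $Z_i'$ whenever $\sigma_i=-1$, recompute $w$ from the new first sample, and call the resulting product $F_\sigma$. The exchange preserves the joint law of the two samples, so $\mathbf EF_\sigma=\mathbf EF=\mathbf EQ$.

Now fix both samples. As $\mathbf t$ varies, the vectors $\big(w_{\mathbf t}(Z_i)-w_{\mathbf t}(Z_i')\big)_{i\le n}$ form a set $\mathcal A\subset[-1,1]^n$ with at most $D^2$ elements. Each $F_\sigma$ is one of the nonnegative numbers $\prod_i(1+\sigma_ia_i)$, $a\in\mathcal A$, and so is at most their sum. Hence

$$2^{-n}\sum_\sigma F_\sigma\le\sum_{a\in\mathcal A}2^{-n}\sum_\sigma\prod_{i=1}^n(1+\sigma_ia_i)=\sum_{a\in\mathcal A}\prod_{i=1}^n\frac{(1+a_i)+(1-a_i)}2\le D^2 .$$

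The left side has mean $\mathbf EQ$. ∎

The individual classifiers divide $\mathbf B^d$ into $N=N_n=K^{M}$ random cells, some possibly empty:

$$A_{\mathbf u}=\{\mathbf x\in\mathbf B^d\mid\widehat{\mathbf W}(\mathbf x)=\mathbf u\},\qquad\mathbf u\in\mathcal Y^M .$$

For a set $\mathbf V$ of at most $n$ points of $\mathbf B^d$, count the different tuples $(A_{\mathbf u}\cap\mathbf V)_{\mathbf u\in\mathcal Y^M}$ that occur as the training sample ranges over $\mathcal Z^n$. Let $\Delta_n$ be the largest such count. This is the shatter coefficient $\Delta(\Omega_n,n)$ of [8]. As there, $A_n^*[\mathbf x]$ denotes the set of $\mathbf z\in\mathbf B^d$ with $g_{n,m}(\mathbf z)=g_{n,m}(\mathbf x)$ for all $m>M'$.

**Remark A.**
Put $S_{\mathbf u}=\bigcup_{\mathbf v\sim\mathbf u}A_{\mathbf v}$. On the cell $A_{\mathbf u}$, rule (2) predicts the class $j_{\mathbf u}$ that wins the vote among the training points in $S_{\mathbf u}$. By the definition of $\sim$,

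$$A_{\mathbf u}\subset S_{\mathbf u}\subset A_n^*[\mathbf x]\qquad\text{for every }\mathbf x\in A_{\mathbf u}.\tag{3}$$

**Theorem.** *Suppose that, as $n\to\infty$,*

(i) $N_n\log(n\Delta_n)/n\to0$,

(ii) $\mu\{\mathbf x\mid\operatorname{diam}(A_n^*[\mathbf x])\ge\delta\}\to0$ *almost surely, for every $\delta>0$,*

*and that*

(iii) *each $h_k$ is continuous on $\mathbf B^d$.*

*Then $\mathrm{err}_n(\psi_n^{\rm new})\to\mathrm{err}(g_{\rm B})$ almost surely. In particular,*

$$\limsup_{n\to\infty}\Big\{\mathrm{err}_n(\psi_n^{\rm new})-\min_{1\le m\le M}\mathrm{err}_n(g_{n,m})\Big\}\le0\quad\text{almost surely.}$$

**Remark B.**
This contains the theorem of [8]. Conditions (ii) and (iii) are its conditions (c) and (d). Its condition (a), that $M-M'\to\infty$, is not needed, and neither are its assumptions of densities and connectedness. Its condition (b) is $N_n^2\log\Delta_n/n\to0$, which Remark B of [8] takes to include $N_n^2/n\to0$. These give (i), because for large $n$ we have $N_n\le\sqrt n$ and

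$$\frac{N_n\log(n\Delta_n)}n\le\frac{\log n}{\sqrt n}+\frac{N_n^2\log\Delta_n}n .$$

The requirement $N_n^2/n\to0$ follows from (b) whenever $\Delta_n\ge2$ for large $n$. When $\Delta_n=1$, the formula in (b) is vacuous, and the conclusion can fail unless $N_n$ is restricted. For example, let $K=2$, let $\mathbf X$ be uniform on $[0,1]$, and let $Y=1$. Take $L=1$, $M'=2$ and $g_{n,1}=g_{n,2}\equiv1$, and let the other classifiers be the first $n$ binary digits of $\mathbf x$. On all but at most $n$ of the $2^n$ dyadic intervals no vote is cast, and (2) predicts $0$. Its error therefore tends to $1$, while $g_{n,1}$ has error $0$.

**Proof of the theorem.**
Fix $0<\epsilon\le\frac12$. There are two steps.

**STEP 1. The winner of each vote is nearly the best class.**

Put $p_{\mathbf u,k}=\nu(S_{\mathbf u}\times\{k\})=\int_{S_{\mathbf u}}h_k\,d\mu$. We claim that the inequalities

$$p_{\mathbf u,k}-p_{\mathbf u,j_{\mathbf u}}\le\epsilon\,\mu(S_{\mathbf u})+\frac{2\epsilon}N\qquad(\mathbf u\in\mathcal Y^M,\ k\in\mathcal Y)\tag{4}$$

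all hold, except on an event of probability at most

$$K^2N\Delta_n^2\,2^{-n\epsilon^2/N}.\tag{5}$$

Fix $\mathbf u$ and two classes $j\ne k$, and define

$$w=\begin{cases}1+\epsilon&\text{on }S_{\mathbf u}\times\{j\},\\ (1+\epsilon)^{-1}&\text{on }S_{\mathbf u}\times\{k\},\\ 1&\text{elsewhere.}\end{cases}\tag{6}$$

The values of $w$ at $n$ given points of $\mathcal Z$ are determined by the cells in which their feature vectors lie. So the Lemma applies with $D=\Delta_n$.

Suppose that $j_{\mathbf u}=j$ and that (4) fails for this $\mathbf u$ and $k$. Class $j$ has at least as many votes in $S_{\mathbf u}$ as class $k$, which says exactly that $\prod_i w(Z_i)\ge1$. Also, since $(1+\epsilon)^{-1}\ge1-\epsilon$ and $p_{\mathbf u,k}\le\mu(S_{\mathbf u})$,

$$1-\int w\,d\nu=\epsilon\Big(\frac{p_{\mathbf u,k}}{1+\epsilon}-p_{\mathbf u,j}\Big)\ge\epsilon\big(p_{\mathbf u,k}-p_{\mathbf u,j}-\epsilon\,\mu(S_{\mathbf u})\big)>\frac{2\epsilon^2}N .$$

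Using $w\le2$, and $1+s\ge2^s$ for $0\le s\le1$, we get

$$Q\ge\prod_{i=1}^n\Big(w(Z_i)+\frac{2\epsilon^2}N\Big)\ge\Big(1+\frac{\epsilon^2}N\Big)^n\prod_{i=1}^nw(Z_i)\ge2^{n\epsilon^2/N}.$$

By the Lemma and Markov's inequality, this has probability at most $\Delta_n^2\,2^{-n\epsilon^2/N}$. Summing over $\mathbf u$, $j$ and $k$ proves the claim.

By (i), for large $n$ we have $N\le n$ and $2^{n\epsilon^2/N}\ge(n\Delta_n)^3$, so (5) is at most $K^2/n^2$. By the Borel–Cantelli lemma, almost surely (4) holds for all large $n$.

**STEP 2. $\mathrm{err}_n(\psi_n^{\rm new})-\mathrm{err}(g_{\rm B})\to0$ almost surely.**

By (1), this difference equals $\int r\,d\mu$, where

$$r(\mathbf x)=\max_kh_k(\mathbf x)-h_{j_{\mathbf u}}(\mathbf x)\in[0,1]\qquad\text{for }\mathbf x\in A_{\mathbf u}.$$

By (iii) and compactness, there is a $\delta>0$ such that each $h_k$ varies by at most $\epsilon$ on any subset of $\mathbf B^d$ of diameter less than $\delta$.

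Assume (4), and let $\mathbf x\in A_{\mathbf u}$, where $\mu(A_{\mathbf u})>0$ and $\operatorname{diam}(A_n^*[\mathbf x])<\delta$. By (3), each $h_k(\mathbf x)$ is within $\epsilon$ of $p_{\mathbf u,k}/\mu(S_{\mathbf u})$, the average of $h_k$ over $S_{\mathbf u}$. Therefore

$$r(\mathbf x)\le2\epsilon+\max_k\frac{p_{\mathbf u,k}-p_{\mathbf u,j_{\mathbf u}}}{\mu(S_{\mathbf u})}\le3\epsilon+\frac{2\epsilon}{N\mu(A_{\mathbf u})}.$$

Integrate over the at most $N$ cells of positive measure, using $r\le1$ where the diameter is $\delta$ or more. This gives

$$0\le\mathrm{err}_n(\psi_n^{\rm new})-\mathrm{err}(g_{\rm B})\le5\epsilon+\mu\{\mathbf x\mid\operatorname{diam}(A_n^*[\mathbf x])\ge\delta\}.$$

By Step 1 and (ii), the upper limit of the difference is almost surely at most $5\epsilon$. Taking $\epsilon=\frac12,\frac13,\dots$ proves the first assertion. The second follows because $\mathrm{err}_n(g_{n,m})\ge\mathrm{err}(g_{\rm B})$ for every $m$. ∎

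**Remark C.**
One may instead let $\Delta_n$ count partitions of $\mathbf V$ without regard to the labels of the cells, as in [7]. Then $S_{\mathbf u}\cap\mathbf V$, being a union of blocks of such a partition, takes at most $2^N\Delta_n$ values. The proof applies with $2^N\Delta_n$ in place of $\Delta_n$. This adds $(\log2)N_n^2/n$ to the quantity in (i), and that term tends to zero under the assumptions of [8]. So the theorem of [8] follows under this convention too.
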